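\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\OPT{\mathrm{OPT}}
\def\LOC{\mathrm{LOC}}

\begin{document}

\title{The Price of Local Observations for Resource Allocation in V2X Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed resource allocation schemes for vehicle-to-everything (V2X) networks, including those trained by federated reinforcement learning, let each link choose its sub-channel and power from its own measurements. We ask how much this restriction can cost against a centralized scheduler that knows every instantaneous channel gain. For $K$ links with independent fading and polynomially many actions, we prove that the loss in sum rate is at most a factor $O(\log^3K/\log\log K)$, whatever the topology and the fading distributions. This is tight up to one factor of $\log\log K$. For the number of packets received in a slot, the worst-case loss is exactly $\Theta(\log^2K/\log\log K)$. When the links are statistically identical, one shared policy attains the upper bounds. The policy is built from a single decision of a centralized scheduler by a multiplicative-weights form of the container method. We also show that the loss can be nearly linear in $K$ if the links do not measure the current interference from vehicle-to-infrastructure links, or if a long packet counts only when it is delivered in full.
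\end{abstract}

\section{Introduction}
In a V2X network, vehicle-to-vehicle (V2V) links reuse the sub-channels of vehicle-to-infrastructure (V2I) links and interfere with each other. The best allocation of sub-channels and powers depends on about $K^2$ gains per sub-channel, where $K$ is the number of V2V links. These gains change faster than they can be collected. Learning-based schemes therefore train a policy with the help of a server and then run it on local observations alone \cite{ye,liang,xu}.

This design rests on the premise that some local policy is competitive with centralized scheduling. If the premise fails, no training algorithm can repair it. Letting only the best link transmit shows that at most a factor $K$ is lost. Imitating the centralized scheduler need not do better: if two groups of links block each other and the scheduler picks one group at random, then links that independently copy its action probabilities almost always collide. In this paper, we determine the worst-case loss for arbitrary networks with independent fading.

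\subsection{Related works}
Our starting point is the work of Xu, Zhou and Li \cite{xu}. They train one shared policy by federated reinforcement learning (FRL), leave the interference gains out of the observation, and prove that the summed policy gradient vanishes. They compare the result with centralized exhaustive search for four V2V links, since the search does not scale. Recent learned schemes are also compared with centralized solvers by simulation \cite{alter}.

Provable comparisons are known for special networks. When all gains are independent and identically distributed (i.i.d.) with Rayleigh fading, Ebrahimi, Maddah-Ali and Khandani \cite{ebrahimi} show that a distributed rule attains the centralized throughput order $\log K$. Other i.i.d.\ laws are treated in \cite{shariat}, and threshold rules in Poisson networks in \cite{weber}. For planar links with independent shadowing and bounded length diversity, Halld\'orsson and Tonoyan \cite{ht} give constant-factor algorithms that rely on the direct gains. Mohar and Wu \cite{mw} prove that deleting each edge of a graph with probability $1/2$ lowers its fractional chromatic number by at most a logarithmic factor. This can be read as a bound on the value of knowing the cross gains in a conflict graph whose links have no private state.

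Other work gives the agents more information or uses a different model. Nodes see a neighborhood of the network in \cite{aggarwal,gamarnik}, and prophet inequalities for general constraints let the decision maker see all earlier values \cite{rubinstein}. With complementary resources, the loss from local information can be large \cite{essaidi}. We know of no earlier polylogarithmic bound for simultaneous decisions that covers arbitrary topologies and private channel states.

Our proof builds on the container method of Kleitman and Winston \cite{kw}; see \cite{bms,st} for its modern form and \cite{blais} for its use on random vertex samples. We combine it with multiplicative weights \cite{ahk} to handle accumulated interference and to obtain a policy. The counting argument in Lemma~\ref{lem:load} is of the kind used in \cite{mw,ht}. Our lower bound samples an orthogonality graph over $\mathbb F_2$, an idea familiar from Ramsey constructions \cite{conlon}.

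\subsection{Contribution}
We call the ratio between the centralized optimum and the best local policy the \emph{price of local observations}. There are three contributions, stated here for a number of actions polynomial in $K$.
\begin{itemize}
\item We prove that the price is $O(\log^3K/\log\log K)$ for all utilities that decrease with interference, and $O(\log^2K/\log\log K)$ for binary utilities. With a fixed table of rates, $K$ can be replaced by a measure of congestion. The bounds extend to every link simultaneously and to the payload delivered before a deadline.
\item We give an algorithm, reinforce-and-protect (RAP), that turns one centralized decision into a local softmax policy. For identical links it returns a shared policy, so the consensus constraint of FRL does not change the bounds.
\item We prove a matching lower bound for binary utilities, and the lower bound $\Omega(\log^3K/(\log\log K)^2)$ for the sum rate. We also identify three changes to the model that make the price nearly linear in $K$.
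\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} defines the network and the two benchmarks. Section~\ref{sec:alg} develops RAP and states the main theorem, which Section~\ref{sec:v2x} applies to V2X resource allocation. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{System model and problem formulation}\label{sec:model}
We use the model of \cite{xu}, with bandwidth and slot length normalized to one. There are $K$ V2V links and $N$ sub-channels, each of which carries one V2I link at a fixed power. In a slot, V2V link $k$ is either silent or takes an action $a_k=(n_k,p_k)$, consisting of a sub-channel and one of $L$ positive power levels.

Let $g_{jk}[n]$ be the gain from V2V transmitter $j$ to V2V receiver $k$ on sub-channel $n$. Let $\eta_k[n]$ be the V2I interference power at that receiver, and let $\sigma^2>0$ be the noise power. The V2V interference and the signal-to-interference-plus-noise ratio (SINR) of link $k$ are
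\[
I_k=\sum_{j\ne k:\,n_j=n_k}p_jg_{jk}[n_k],\qquad
\gamma_k=\frac{p_kg_{kk}[n_k]}{I_k+\eta_k[n_k]+\sigma^2},
\]
and its rate is $C_k^v=\ln(1+\gamma_k)$.

The \emph{local observation} $z_k$ contains $g_{kk}[n]$ and $\eta_k[n]$ for all $n$. It may contain more, such as the position of the link. All probabilities are conditional on the slowly varying information available during training, such as large-scale gains.

\begin{assumption}\label{ass}
1) The observations $z_1,\dots,z_K$ are independent. 2) Given all observations, the vectors $g_{jk}=(g_{jk}[n])_n$, $j\ne k$, are independent, and the law of $g_{jk}$ depends only on $(j,k,z_j,z_k)$.
\end{assumption}
There is no condition on topology, path loss or fading law. Gains may be correlated across sub-channels, and they may depend on random positions that only the links themselves know.

A transmitting link receives a utility $u_k(z_k,a_k,I_k)\ge0$, where $u_k$ is any measurable function that is non-increasing in its last argument. A silent link receives zero. Examples are $C_k^v$ and the \emph{binary} utility $\mathbf 1\{\gamma_k\ge1\}$.

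A \emph{local policy} $\pi$ lets each link draw its action, independently of the others, from a distribution that depends on its own observation. Let $J(\pi)$ be its expected total utility, and define
\begin{align*}
\OPT&:=\E\max_{a_1,\dots,a_K}\sum_k u_k(z_k,a_k,I_k),\\
\LOC&:=\sup_\pi J(\pi),\qquad U:=\sum_k\E\max_a u_k(z_k,a,0).
\end{align*}
The maximum in $\OPT$ allows silence and is taken after all gains are revealed. We assume $0<U<\infty$. Note that $\LOC\le\OPT\le U\le K\cdot\OPT$.

The links are \emph{identical} if the laws in Assumption~\ref{ass} and the utilities do not depend on the link indices. A policy is \emph{shared} if it does not depend on the link index. We apply these notions to the two scenarios of \cite{xu}.
\begin{itemize}
\item Scenario I: each link has $T$ slots to send a payload $B$. Its \emph{delivered payload} is $\min\{B,\sum_tC^v_{k,t}\}$, and its \emph{delivery rate} is $\Pr(\sum_tC^v_{k,t}\ge B)$.
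\item Scenario II: the objective in each slot is the expectation of $\omega\sum_nC_n^i+(1-\omega)\sum_kC_k^v$, where $\omega\in[0,1]$ and $C_n^i$ is the rate of V2I link $n$.
\end{itemize}

\section{Local policies via reinforcement and protection}\label{sec:alg}
This section constructs local policies for binary utilities. General utilities are reduced to this case in Theorem~\ref{thm:main}.

\subsection{Items and harm}
An \emph{item} is a triple $(k,z,a)$ with $u_k(z,a,0)=1$. The set $\X$ of items carries the measure
\[
\mu(\mathcal E):=\sum_k\sum_a\Pr\big((k,z_k,a)\in\mathcal E\big),
\]
and $\mu(\X)\le NLU$. An item $y=(k,z,(n,p))$ has tolerance $\theta(y):=\sup\{I:u_k(z,(n,p),I)=1\}\in[0,\infty]$. The \emph{harm} done to $y$ by an item $x=(j,z',(n',p'))$ of another link is
\[
h(x,y):=\mathbf 1\{n=n'\}\min\{1,\ p'g_{jk}[n]/\theta(y)\},
\]
with $0/0=0$. If link $k$ plays $y$ and $x$ ranges over the items played by the other links, then monotonicity gives
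\begin{equation}\label{eq:harm}
\sum_xh(x,y)<1\ \Longrightarrow\ u_k=1\ \Longrightarrow\ \sum_xh(x,y)\le1.
\end{equation}
Let $H(x,y)\in[0,1]$ be the mean of $h(x,y)$ given $z_j=z'$ and $z_k=z$. For two items of the same link we put $H=0$, with one exception. If the links are identical, we use the value for two different links, so that $H$ does not depend on the indices.

In a realization of the channels, a set of items is \emph{present} if they belong to different links and carry the realized observations. It is \emph{feasible} if, in addition, each of them has utility one when exactly these items are played. Subsets of feasible sets are feasible, and $\OPT$ is the expected size of a largest feasible set.

\subsection{The RAP algorithm}
For a weight function $w:\X\to(0,\infty)$, let $w_k(z)$ be the sum of $w(k,z,a)$ over the items with link $k$ and observation $z$. Define the softmax policy and its \emph{load} on an item $y$ by
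\begin{align*}
\pi_w(k,z,a)&:=\frac{w(k,z,a)}{1+w_k(z)},\\
\lambda_w(y)&:=\int H(x,y)\,\pi_w(x)\,d\mu(x).
\end{align*}
The remaining probability goes to silence. We track the progress of the algorithm through
\[
\hat J(w):=\frac12\int_{\{\lambda_w\le1/2\}}\!\!\pi_w\,d\mu,\quad
\Psi(w):=\sum_k\E\ln\big(1+w_k(z_k)\big).
\]

\begin{algorithm}
\caption{RAP: reinforce-and-protect}
\begin{algorithmic}[1]
\STATE \textbf{Input}: an integer $\ell$ and a feasible set $S$ from one realization of the channels.
\STATE Set $S'=\{y\in S:\sum_{x\in S\setminus\{y\}}H(x,y)\le8\ell\}$ and $w\equiv e^{-2\ell}$.
\FOR{round $i=1,\dots,3\ell$}
\STATE \texttt{--Protection--}
\WHILE{some $y\in S'$ has $\lambda_w(y)>1/2$}
\STATE Replace $w(x)$ by $w(x)e^{-H(x,y)}$ for all $x\in\X$.
\ENDWHILE
\STATE Record $w^i=w$.
\STATE \texttt{--Reinforcement--}
\STATE Multiply $w$ by $e$ on the set $\{\lambda_{w^i}\le1/2\}$.
\ENDFOR
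\STATE \textbf{Output}: the policy $\pi_{w^i}$ with the largest $\hat J(w^i)$.
\end{algorithmic}
\end{algorithm}

Step 10 reinforces the actions that are likely to succeed under the current policy. Step 6 discourages the actions that endanger a receiver of the demonstration $S$. The algorithm uses the channel statistics and the one set $S$, and its output is evaluated on fresh channels. For identical links, every step treats the indices alike, so the output is shared.

\subsection{Performance analysis}
We need two lemmas, both proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:pot}
Under Assumption~\ref{ass}, 1) $J(\pi_w)\ge\hat J(w)$; 2) each execution of Step 6 lowers $\Psi$ by at least $1/4$; and 3) Step 10 raises $\Psi$ by at most $4\hat J(w^i)$.
\end{lemma}
Since $\Psi\ge0$, RAP terminates. If $\X$ is finite and $\mu$ and $H$ are given, it takes a number of operations polynomial in $|\X|$ and $\ell$.

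\begin{lemma}\label{lem:load}
Let Assumption~\ref{ass} hold, and let $\ell\ge12$ and $m\ge1$ be integers with $\mu(\X)\le me^\ell$. Except with probability $e^{-m}$, every feasible set $S$ of $m$ items has $|S'|\ge m/2$.
\end{lemma}

The next theorem shows that one demonstration is enough. The demonstration may come from any centralized scheduler, optimal or not.

\begin{theorem}\label{thm:demo}
Under the conditions of Lemma~\ref{lem:load}, the following holds except with probability $2e^{-m/8}$. For every feasible set $S$ of $m$ items, RAP returns a policy $\pi$ with
\[
J(\pi)\ge\frac{m\ln\ell}{2000\,\ell^2}.
\]
\end{theorem}
The proof, in Appendix~\ref{app:demo}, is a compression argument. If all recorded policies are poor, then $\Psi$ stays small and Step 6 is executed only a few times. Those few items determine the final weights. The weights are large on a set of observations of small probability, and yet many links of $S$ have their observations in this set. Independence makes this unlikely.

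We now state the main result, which is proved in Appendix~\ref{app:main}. Let $\Delta\in[1,\infty]$ be the ratio between the supremum and the infimum of the positive values of the utilities. Thus $\Delta=1$ for binary utilities.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and put
\[
D:=1+\ln\min\{K,\Delta\},\quad
\ell:=\max\Big\{15,\Big\lceil\ln\frac{DNLU}{\OPT}\Big\rceil\Big\}.
\]
Then
\begin{equation}\label{eq:main}
\OPT\le14000\,D\,\frac{\ell^2}{\ln\ell}\,\LOC.
\end{equation}
For identical links, \eqref{eq:main} also holds when $\LOC$ is the supremum over shared policies only.
\end{theorem}
Because $U\le K\cdot\OPT$, we always have $\ell=O(\log(KNL))$. If $\Delta$ is bounded and centralized scheduling retains a fraction $1/\kappa$ of the interference-free utility $U$, then $\ell=O(\log(\kappa NL))$, however large the network is. The constant is not optimized, and the theorem is about growth rather than about numerical values in small networks.

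\section{Guarantees for resource allocation in V2X networks}\label{sec:v2x}
Let $\rho$ be the factor in \eqref{eq:main} evaluated at $\Delta=\infty$ and $U/\OPT=K$. It depends only on $K,N,L$, it is valid for all utilities, and
\[
\rho=O\Big(\frac{\log K\,\log^2(KNL)}{\log\log(KNL)}\Big).
\]
A \emph{mixture} of local policies selects one of finitely many local policies in each slot, using a public random sequence that is independent of the channels. It needs no exchange of channel information.

\begin{theorem}\label{thm:v2x}
Let Assumption~\ref{ass} hold in every slot.
\begin{enumerate}
\item In Scenario II, the centralized optimum is at most $1+\rho$ times the best local value. If the centralized scheduler may use any power in $[0,P_{\max}]$ and $P_{\max}g_{kk}[n]/\sigma^2\le\Gamma$ always holds, the factor is at most $1+4\rho$, using $L=1+\lceil\log_2(2K(1+\Gamma))\rceil$ levels.
\item If any scheduler gives the links expected utilities $R_1,\dots,R_K$, then one mixture of local policies gives every link $k$ at least $R_k/(2\rho)$.
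\item In Scenario I with independent slots, for any $T$ and any scheduler, mixtures of local policies give every link at least $1/(4\rho)$ of its expected delivered payload under that scheduler. The scheduler may even know all future channels.
\end{enumerate}
\end{theorem}
This theorem is proved in Appendix~\ref{app:v2x}. It describes what the class of local policies can achieve. It does not say that gradient training finds such a policy. Indeed, with deterministic gains $\LOC$ can encode the independence number of any graph, which is NP-hard to approximate within $K^{1-\epsilon}$ \cite{zuckerman}. This is why RAP takes a demonstration as input.

\section{Lower bounds}\label{sec:lower}
\subsection{Tightness}
The following theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for all large $K$, each of the following holds in some network with $N=L=1$, no V2I interference and mutually independent gains.
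\begin{enumerate}
\item For the utility $\mathbf 1\{\gamma_k\ge1\}$,
\[
\OPT\ge c\,\frac{\ln^2K}{\ln\ln K}\,\LOC.
\]
\item For the utility $C_k^v$,
\[
\OPT\ge c\,\frac{\ln^3K}{(\ln\ln K)^2}\,\LOC.
\]
\end{enumerate}
\end{theorem}
Thus Theorem~\ref{thm:main} has the exact order for binary utilities. For the sum rate, a gap of one factor $\ln\ln K$ remains. In the first network all cross gains are deterministic, so the whole loss comes from not knowing the direct gains of the other links.

\subsection{Role of the assumptions}
The next proposition is proved in Appendix~\ref{app:limits}.

\begin{proposition}\label{prop}
\leavevmode
\begin{enumerate}
\item For identical links with independent Rayleigh fading, the price for the V2V sum rate can be $\Omega(\log K/\log\log K)$.
\item If $\eta_k$ is removed from the observation, this price can be $\Omega(K/\log^2K)$, again with independent Rayleigh fading.
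\item Without part 2) of Assumption~\ref{ass}, the price can be at least $K/2$.
\item In Scenario I with $T\le K$ independent slots that satisfy Assumption~\ref{ass}, the price for the sum of the delivery rates can be at least $T/21$.
\end{enumerate}
\end{proposition}
Part 2) bears on the design of observations. The links in \cite{xu} see the interference of the previous slot, which says nothing about the current one when slots are independent. Measuring the current V2I interference lowers the worst-case price from nearly linear to polylogarithmic. Part 4) shows that delivered payload cannot be replaced by delivery rate in Theorem~\ref{thm:v2x}.

\section{Conclusion}\label{sec:con}
We showed that, under independent fading, links that act on their own measurements lose at most a polylogarithmic factor against centralized scheduling in any network. The order of the loss was determined exactly for binary utilities and up to $\log\log K$ for the sum rate. The remaining factor, and the exact worst-case price under Rayleigh fading, are open.

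\appendices
\section{Proofs of Lemmas \ref{lem:pot} and \ref{lem:load}}\label{app:lemmas}
We use the inequality $e^{-t}\le1-t/2$ for $t\in[0,1]$.

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
1) Condition on link $k$ playing $y$. By Assumption~\ref{ass}, the total harm from the other links has mean at most $\lambda_w(y)$. By \eqref{eq:harm} and Markov's inequality, link $k$ fails with probability at most $\lambda_w(y)$. Integrating over $\{\lambda_w\le1/2\}$ gives the claim.

For the other two parts, let $w'=\xi w$ for a positive function $\xi$. Then
\[
\frac{1+w'_k(z)}{1+w_k(z)}=1+\sum_a\pi_w(k,z,a)\big(\xi(k,z,a)-1\big),
\]
and $\ln(1+t)\le t$ yields
\begin{equation}\label{eq:psi}
\Psi(w')-\Psi(w)\le\int(\xi-1)\,\pi_w\,d\mu.
\end{equation}
2) In Step 6, $\xi-1\le-H(\cdot,y)/2$. The right side of \eqref{eq:psi} is then at most $-\lambda_w(y)/2<-1/4$.

3) In Step 10, it equals $2(e-1)\hat J(w^i)\le4\hat J(w^i)$.
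\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
By independence of the observations, the expected number of present sets of size $s$ is at most
\begin{equation}\label{eq:present}
\mu(\X)^s/s!.
\end{equation}
For $s=m$ this is at most $e^{m(\ell+1)}$.

Condition on the observations and fix a present set $S$ of size $m$. Let $\Lambda$ be the sum of $H(x,y)$ over ordered pairs of distinct items of $S$. The corresponding variables $h(x,y)$ are conditionally independent, and $\E e^{-h(x,y)}\le e^{-H(x,y)/2}$. If $S$ is feasible, their sum is at most $m$ by \eqref{eq:harm}. Hence $S$ is feasible with conditional probability at most $e^{m-\Lambda/2}$.

It follows that some feasible set of size $m$ has $\Lambda>4m\ell$ with probability at most $e^{m(\ell+1)}e^{m-2m\ell}\le e^{-m}$. When $\Lambda\le4m\ell$, Step 2 discards at most $m/2$ items.
\end{proof}

\section{Proof of Theorem \ref{thm:demo}}\label{app:demo}
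Put
\[
v:=\frac{m\ln\ell}{2000\,\ell^2},\qquad f:=52\,\ell v=\frac{0.026\,m\ln\ell}{\ell}.
\]
For $\ell\ge12$, direct calculation gives
\begin{equation}\label{eq:num}
\begin{gathered}
me^{-\ell}\le v,\qquad f\le m/40,\qquad 2ef/m\le\ell^{-1/2},\\
e^2(3\ell+1)\,m/f\le e^\ell.
\end{gathered}
\end{equation}
Call a feasible set $S$ of size $m$ \emph{bad} if $|S'|\ge m/2$ and its run has $\hat J(w^i)<v$ in every round. By Lemmas~\ref{lem:pot} and \ref{lem:load}, it suffices to show that a bad set exists with probability at most $e^{-m/8}$.

\emph{1) A bad run has few protection steps.} Initially $\Psi\le e^{-2\ell}\mu(\X)\le v$. Let $P$ be the number of executions of Step 6, and let $w$ be the final weight function. Lemma~\ref{lem:pot} gives
\[
P/4+\Psi(w)\le v+12\ell v\le f/4.
\]
Therefore $P\le f$ and $\Psi(w)\le f/4$.

\emph{2) Many items of a bad set end with large weight.} When the inner loop ends, every item of $S'$ has load at most $1/2$. So every item of $S'$ is reinforced in every round. If $y_1,\dots,y_P$ are the protected items, with repetitions, then for $x\in S'$,
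\[
\ln w(x)=-2\ell+3\ell-\sum_{s\le P}H(x,y_s).
\]
By Step 2, $\sum_{x\in S'}H(x,y_s)\le8\ell+1\le9\ell$ for each $s$. Hence at most $9f$ items of $S'$ have $w(x)<1$. Let $F$ be the set of links that own $y_1,\dots,y_P$, so $|F|\le f$. Since $m/2-10f\ge m/4$, we have shown
\begin{equation}\label{eq:event}
\Psi(w)\le f/4,\qquad\big|\{k\notin F:w_k(z_k)\ge1\}\big|\ge m/4.
\end{equation}

\emph{3) A bad run has a short description.} A \emph{code} consists of a set $F$ of at most $f$ links, an action $a_k$ for each $k\in F$, and integers $c_{ki}\ge0$ for $k\in F$ and $1\le i\le3\ell$, with $\sum c_{ki}\le f$. It is \emph{valid} if $(k,z_k,a_k)\in\X$ for all $k\in F$.

A valid code defines a weight function as follows. Start from $e^{-2\ell}$. In round $i$, apply Step 6 exactly $c_{ki}$ times with $y=(k,z_k,a_k)$ for each $k\in F$, and then apply Steps 8 and 10. The order within a round is irrelevant, because executions of Step 6 commute. The resulting function $w$ depends on the realization only through $(z_k)_{k\in F}$. Every bad set yields a valid code that satisfies \eqref{eq:event}.

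For a given $F$, the number of arrays $(c_{ki})$ is at most
\[
\binom{(3\ell+1)\lfloor f\rfloor}{\lfloor f\rfloor}\le\big(e(3\ell+1)\big)^f.
\]
By \eqref{eq:present}, the expected number of valid choices of $F$ and $(a_k)$ is at most
\[
\sum_{s\le f}\frac{(me^\ell)^s}{s!}\le\Big(\frac{me^\ell}{f}\Big)^f\sum_{s\ge0}\frac{f^s}{s!}=\Big(\frac{me^{\ell+1}}{f}\Big)^f.
\]
By \eqref{eq:num}, the expected number of valid codes is thus at most $e^{2\ell f}=\ell^{0.052m}$.

\emph{4) Each code is unlikely to satisfy \eqref{eq:event}.} Fix a code and condition on $(z_k)_{k\in F}$. Suppose that the code is valid and $\Psi(w)\le f/4$. The events $\{w_k(z_k)\ge1\}$, $k\notin F$, are independent, and their probabilities sum to at most $\Psi(w)/\ln2\le f/2$. With $s=\lceil m/4\rceil$, at least $s$ of them occur with probability at most
\[
\frac{(f/2)^s}{s!}\le\Big(\frac{2ef}{m}\Big)^s\le\ell^{-m/8}.
\]
Summing over codes, a bad set exists with probability at most $\ell^{-0.073m}\le e^{-m/8}$. \hfill$\square$

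\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Write $G(s):=s^2/\ln s$. In parts 1) and 2), let $V$ be a number and $s\ge12$ an integer such that
\begin{equation}\label{eq:V}
V\ge\LOC,\qquad NLU\le Ve^s.
\end{equation}
For identical links, every policy used below is shared, so the same proof gives the last assertion of the theorem.

\emph{1) Binary utilities.} Let each link that has a present item play one with probability $q=\min\{1,1/(2U)\}$. The other links are all silent with probability at least $1-qU\ge1/2$. Hence
\begin{equation}\label{eq:aloha}
\LOC\ge qU/2=\min\{U/2,1/4\}.
\end{equation}
Let $m_0:=2000\,G(s)V$. For an integer $m>m_0$, we have $\mu(\X)\le me^s$, and no local policy has value $m/(2000\,G(s))$ or more. By Theorem~\ref{thm:demo}, a feasible set of size $m$ then exists with probability at most $2e^{-m/8}$. Summing over $m$ gives $\OPT\le m_0+16$.

If $U\ge1/2$, then $V\ge1/4$ by \eqref{eq:aloha}. If $U<1/2$, then $\OPT\le U\le2V$. In both cases,
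\begin{equation}\label{eq:binary}
\OPT\le2100\,G(s)V.
\end{equation}

\emph{2) General utilities.} For $t>0$, let $\OPT_t$, $\LOC_t$ and $U_t$ refer to the binary utilities $\mathbf 1\{u_k\ge t\}$. Then $\LOC_t\le V/t$ and $U_t\le U/t$, so \eqref{eq:V} holds for these utilities with $V/t$ in place of $V$. Therefore
\[
\OPT\le\int_0^\infty\OPT_t\,dt,\qquad\OPT_t\le2100\,G(s)V/t.
\]
If the positive utilities lie in $[u_0,\Delta u_0]$, then $\OPT_t$ is constant for $t\le u_0$ and vanishes for $t>\Delta u_0$. The integral is then at most $2100\,G(s)V(1+\ln\Delta)$.

For arbitrary $\Delta$, split the integral at $V/K$ and $5V$. The first part is at most $V$, since $\OPT_t\le K$. The second part is at most $2100\,G(s)V\ln(5K)$.

For the third part, $\LOC_{5V}\le1/5$ and \eqref{eq:aloha} give $U_{5V}\le2/5$. Put $\bar u_k:=\max_au_k(z_k,a,0)$, and let link $k$ play a maximizing action exactly when $\bar u_k\ge5V$. The other links are all silent with probability at least $1/2$, so
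\[
V\ge\frac12\sum_k\E\big[\bar u_k\mathbf 1\{\bar u_k\ge5V\}\big]\ge\frac12\int_{5V}^\infty U_t\,dt.
\]
Since $\OPT_t\le U_t$, the third part is at most $2V$. Taking the better of the two bounds on the integral,
\begin{equation}\label{eq:general}
\OPT\le3500\,D\,G(s)V.
\end{equation}

\emph{3) Choice of parameters.} Take $s=2\ell$ and $V=\max\{\LOC,\ NLUe^{-2\ell}\}$, which satisfy \eqref{eq:V}. Suppose $V>\LOC$. Since $DNLU\le e^\ell\,\OPT$, inequality \eqref{eq:general} gives
\[
\OPT\le3500\,G(2\ell)e^{-\ell}\,\OPT.
\]
The factor on the right is less than one for $\ell\ge15$, a contradiction. Thus $V=\LOC$, and $G(2\ell)\le4G(\ell)$ completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:v2x}}\label{app:v2x}
1) The V2I term is largest when all V2V links are silent, which is a local policy. By Theorem~\ref{thm:main}, the V2V term of the optimum is at most $\rho$ times the best local value. Adding the two bounds proves the first claim.

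For continuous powers, use the levels $2^{-i}P_{\max}$, $0\le i<L$. Silence each link whose power is below the lowest level, and round the other powers up to the next level. Each remaining SINR, and hence each remaining rate, is at least half its old value.

A silenced link whose best interference-free SINR is $s\le\Gamma$ had rate at most
\[
\frac{s}{2K(1+\Gamma)}\le\frac{\ln(1+s)}{2K}.
\]
In expectation these rates sum to at most $U/(2K)$, which is at most half the continuous V2V optimum. The discrete V2V optimum is therefore at least a quarter of the continuous one.

2) Let $\mathcal R\subset\mathbb R^K$ consist of the vectors dominated by the expected utility vector of some mixture. This set is convex and closed downward. Suppose $R/\rho$ lies outside its closure. Then there is a separating vector $\alpha\ge0$ with $\alpha^\top R/\rho>\sup_{r\in\mathcal R}\alpha^\top r$. This contradicts Theorem~\ref{thm:main} for the utilities $\alpha_ku_k$. So $R/\rho$ lies in the closure, and $R/(2\rho)\in\mathcal R$.

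3) Let $R_{kt}:=\E\min\{B,C^v_{k,t}\}$ under the given scheduler. The expected payload it delivers for link $k$ is at most $\min\{B,\sum_tR_{kt}\}$. Apply part 2) to the utilities $\min\{B,C^v_k\}$ in each slot, with independent public randomness. The resulting utilities $X_{kt}\in[0,B]$ are independent over $t$, and $\E X_{kt}\ge R_{kt}/(2\rho)$. Hence
\begin{align*}
\E\min\Big\{B,\sum_tX_{kt}\Big\}&\ge B\Big(1-\prod_t\big(1-\E X_{kt}/B\big)\Big)\\
&\ge(1-e^{-1})\min\Big\{B,\sum_t\E X_{kt}\Big\},
\end{align*}
which is at least $\min\{B,\sum_tR_{kt}\}/(4\rho)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The power and the noise equal one, and each link observes its direct gain. Put
\[
r:=\lfloor(\log_2K-1)/3\rfloor,\qquad b:=\lfloor r^2/(20\log_2r)\rfloor.
\]
Links not used below have all gains equal to zero.

A \emph{cell} has one link for each $x\in\mathbb F_2^{2r}$. Each link is independently \emph{on} with probability $2^{-r}$, and has direct gain zero otherwise. Two links block each other if $\langle x,y\rangle=1$, where $\langle\cdot,\cdot\rangle$ is the standard symplectic form. A link \emph{succeeds} if it is on, transmits, and is not blocked by a transmitting link.

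\emph{1) A local policy has at most three expected successes in a cell.} Let $\tau(x)\le2^{-r}$ be the probability that link $x$ is on and transmits, and put $\lambda(y):=\sum_{x:\langle x,y\rangle=1}\tau(x)$. Since $\langle y,y\rangle=0$ and the links act independently, the expected number of successes is at most $\sum_y\tau(y)e^{-\lambda(y)}$.

For $s\ge0$, let $\tau_s:=\tau\mathbf 1\{\lambda\le s\}$, with total mass $t(s)$. The Hadamard matrix $((-1)^{\langle x,y\rangle})$ has operator norm $2^r$. Therefore
\begin{align*}
t(s)^2-2s\,t(s)&\le\sum_{x,y}(-1)^{\langle x,y\rangle}\tau_s(x)\tau_s(y)\\
&\le2^r\sum_x\tau_s(x)^2\le t(s).
\end{align*}
So $t(s)\le1+2s$, and
\[
\sum_y\tau(y)e^{-\lambda(y)}=\int_0^\infty e^{-s}t(s)\,ds\le3.
\]

\emph{2) With probability at least $1/2$, a cell has $b$ links that are on and do not block each other.} A Lagrangian is an $r$-dimensional subspace on which the form vanishes. We use three standard counts:
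\begin{itemize}
\item there are $\nu_r=\prod_{j=1}^r(2^j+1)$ Lagrangians;
\item exactly $\nu_{r-i}$ of them contain a given $i$-dimensional subspace on which the form vanishes;
\item $\mathbb F_2^r$ has at most $4\cdot2^{i(r-i)}$ subspaces of dimension $i$.
\end{itemize}
For independent uniform Lagrangians $Y,Y'$, they give
\begin{equation}\label{eq:lag}
\Pr\big(\dim(Y\cap Y')\ge i\big)\le4\cdot2^{i(r-i)}\frac{\nu_{r-i}}{\nu_r}\le4\cdot2^{-i^2/2}.
\end{equation}

Let $Z$ count the pairs $(Y,A)$ in which $Y$ is a Lagrangian and $A\subset Y$ is a set of $b$ links that are all on. Then
\[
\E Z^2/(\E Z)^2=\E\,2^{r|A\cap A'|},
\]
where $(Y,A)$ and $(Y',A')$ on the right are independent and uniform among all pairs with $|A|=|A'|=b$ and $A\subset Y$, $A'\subset Y'$. Given $\dim(Y\cap Y')=i$,
\[
\E\binom{|A\cap A'|}{j}\le\binom bj\big(2^{i-r}\big)^j\big(b2^{-r}\big)^j.
\]
Expanding $2^{r|A\cap A'|}=\sum_j(2^r-1)^j\binom{|A\cap A'|}{j}$ shows that its conditional mean is at most $(1+b2^{i-r})^b$.

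Separate the cases $i\le r/2$ and $i>r/2$. By \eqref{eq:lag} and $(1+b)^b\le r^{2b}\le2^{r^2/10}$,
\[
\frac{\E Z^2}{(\E Z)^2}\le\exp\big(b^22^{-r/2}\big)+4\cdot2^{-r^2/8+r^2/10}\longrightarrow1.
\]
Hence $\Pr(Z>0)\ge(\E Z)^2/\E Z^2\ge1/2$ for large $r$.

\emph{3) Binary utility.} Use one cell. Links that are on have direct gain one, blocking pairs have cross gain one, and all other cross gains are zero. Then $\gamma_k\ge1$ is the same as success. So $\LOC\le3$ and $\OPT\ge b/2$, which proves the first claim.

\emph{4) Sum rate.} Put $q:=\lfloor r/(6\log_2r)\rfloor$ and $M:=2bq^3\le r^6$. For $i=1,\dots,q$, level $i$ consists of $M^i$ cells. The direct gain of a level-$i$ link that is on is chosen to make its interference-free rate $M^{-i}$. This uses at most $2^{2r+1}M^q\le K$ links.

For $j<i$, each level-$i$ transmitter blocks each level-$j$ receiver independently with probability $\beta_j:=1/(2bqM^j)$. There is no other blocking between cells. A blocking gain equals $K$, and all other cross gains are zero. Direct gains are at most one, so blocked links contribute at most one to the sum rate in total.

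The centralized scheduler selects $b$ links in each cell where part 2) allows it. It then drops every selected link that blocks a selected link of a smaller level. A selected link is dropped with probability at most $\sum_jbM^j\beta_j=1/2$, and all remaining links succeed. Each level therefore contributes at least $b/4$, and $\OPT\ge qb/4$.

Now fix a local policy, and let $x_i$ be the expected number of transmitters at level $i$. By part 1), the successes at level $i$ contribute at most $\min\{3,x_iM^{-i}\}$. Let $i$ be the largest level with $x_i\ge M^i/q$, or $i=0$ if there is none. The levels above $i$ contribute at most one in total, and level $i$ contributes at most three.

A receiver at level $j<i$ escapes blocking from level $i$ with probability at most $e^{-\beta_jx_i}\le e^{-q}$. This event is independent of what happens in its own cell. Consequently
\[
\LOC\le1+1+3+3qe^{-q}\le7.
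\]
The ratio is at least $qb/28$, which proves the second claim. \hfill$\square$

\section{Proof of Proposition \ref{prop}}\label{app:limits}
There is one power level, equal to one. Unless stated otherwise, $N=1$, $\sigma^2=1$ and there is no V2I interference. The variables $\xi_{jk}$ are independent unit exponentials, so $\E\max_k\xi_{kk}\le1+\ln K$.

1) Let $g_{kk}=\xi_{kk}/\ln K$ and $g_{jk}=\xi_{jk}$. When $s$ links transmit, the interference at each is a sum of $s-1$ unit exponentials. Hence $s\,\E[1/(1+I_k)]\le3$, and $\LOC\le3(1+\ln K)/\ln K$.

Put $m:=\lfloor\ln K/(8\ln\ln K)\rfloor$. With probability tending to one, at least $\sqrt K/2$ links have $g_{kk}\ge1/2$. Scan them, and keep a link if all gains between it and the links already kept are at most $1/m$. Until $m$ links are kept, each trial involves fresh gains and succeeds with probability at least $(2m)^{-2m}\ge K^{-1/4}$. So, with probability tending to one, we obtain $m$ links with SINR at least $1/4$.

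2) Let $\sigma^2=1/K$, $g_{kk}=\xi_{kk}/K$ and $g_{jk}=\Gamma\xi_{jk}$, and let the $\eta_k$ be further independent unit exponentials. With probability bounded away from zero, some link has $\xi_{kk}\ge1$ and $\eta_k\le1/K$. Alone it has SINR at least $1/2$, so $\OPT=\Omega(1)$.

Consider a policy that sees only the direct gains. Since $\E[1/(\sigma^2+\eta_k)]\le1+\ln(1+K)$, slots with one transmitter contribute $O(\log^2K/K)$. Slots with several transmitters contribute at most $\sum_k\E\ln(1+\xi_{kk}/(1+K\Gamma\min_{j\ne k}\xi_{jk}))$. By dominated convergence, this is below $1/K$ for large $\Gamma$.

3) Use unit direct gains and the utility $\mathbf 1\{\gamma_k\ge1\}$. Each transmitter independently has cross gain one to all other receivers with probability $1/2$, and zero otherwise. Then $\OPT\ge K/2$. Any $s$ links chosen without this knowledge have expected utility $s2^{1-s}\le1$.

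4) Take $N=2$, unit direct gains and $B=T\ln2$. A packet is then delivered only if its link transmits without interference in all $T$ slots. In each slot, each ordered pair independently has gain one on both sub-channels with probability $\delta:=1/(4K)$, and zero otherwise.

The conflict graph of a slot has edge probability at most $1/(2K)$. The expected number of vertices on its cycles is thus at most $\frac12\sum_{j\ge3}2^{-j}=1/8$. The centralized scheduler silences these vertices and two-colors the remaining forest. It delivers at least $K-T/8\ge7K/8$ packets in expectation.

Consider any policy that does not see the current cross gains. Let $Z_t$ count the links that have transmitted without interference in each of the first $t$ slots. If $y_1$ and $y_2$ of them use the two sub-channels in the next slot, the expected number that survive is at most
\[
\sum_{n=1}^2y_n(1-\delta)^{y_n-1}\le\varphi(y_1+y_2),
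\]
where $\varphi(y):=y-\delta y(y-2)/4$. This function is increasing and concave on $[0,K]$, so $\E Z_{t+1}\le\varphi(\E Z_t)$.

Put $d_t:=\E Z_t-2$, a non-increasing sequence. If $d_T>0$, then $d_{t+1}\le d_t(1-\delta d_t/4)$, and so $1/d_{t+1}\ge1/d_t+\delta/4$ for all $t<T$. Hence $\E Z_T\le2+16K/T\le18K/T$, and the ratio is at least $7T/144\ge T/21$. \hfill$\square$

\end{document}
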